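# THE PRICE OF COLLINEAR GRADIENT NOISE IN THE GAUSSIAN APPROXIMATION OF STOCHASTIC GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

Generalization bounds for stochastic gradient descent (SGD) often replace the limiting parameter distribution by a Gaussian. Existing bounds deteriorate when the gradient noise is collinear, that is, when its covariance is nearly singular. We determine the true cost of collinearity for a quadratic objective with Hessian $H$ and noise obtained by linearly mixing independent sources. When the learning rate satisfies $\alpha\operatorname{tr}H\le1$ and $H$ has distinct eigenvalues, the worst KL-divergence from the Gaussian, over all mixing matrices, has order $\alpha\operatorname{tr}H\,(1+\operatorname{Ent}H)$ for skewed sources and $(\alpha\operatorname{tr}H)^2$ for symmetric sources with nonzero excess kurtosis. Here $\operatorname{Ent}H$ is the entropy of the normalized spectrum. Rank-one noise attains both orders. We deduce a PAC-Bayesian bound that does not involve the noise covariance. We also show that additive noise insertion replaces the dependence on the dimension by a logarithmic dependence on the inserted variance, and we find its sharp order.

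**Keywords:** stochastic gradient descent, Gaussian approximation, KL-divergence, collinear noise, noise insertion.

## 1. Introduction

With a constant learning rate, SGD converges to a distribution around a minimizer. Treating this distribution as Gaussian makes its PAC-Bayesian complexity computable. Chen *et al.* (2025) developed this approach for a family of algorithms with non-Gaussian noise, called $\mathcal U$-SGD. Their bound has a term for the Gaussian approximation error and a KL-divergence term between two Gaussians.

Both terms are sensitive to the noise covariance $C$. The first is proportional to $\operatorname{tr}\Sigma^{-1}$, where $\Sigma$ is the limiting covariance, and their estimate of the second contains $\lambda_{\min}(C)^{-1}$. They therefore single out collinear noise as an obstacle and propose noise insertion as a remedy. The issue is a practical one, since gradient noise in neural networks has been observed to have low rank (Chaudhari and Soatto, 2018).

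We ask *how much collinearity really costs, and how much noise must be inserted to repair it*. Even rank-one noise usually gives a nonsingular $\Sigma$, because different eigendirections of the Hessian average the same noise sequence at different rates. However, $\Sigma$ can then be exponentially ill-conditioned. It is unclear whether the limiting distribution is close to Gaussian in its very thin directions.

**Contributions.** We answer the question up to constants for quadratic objectives with i.i.d. additive noise.

- We bound the Gaussian approximation error using the spectrum of $\alpha H$ alone, uniformly over all noise covariances, and show that rank-one noise attains the bound (Propositions 1 and 2). Collinearity costs at most a logarithm of the dimension for skewed noise. For symmetric noise it can cost a full factor of the dimension.
- When sampling error and gradient noise have proportional covariances, the mean of the KL-divergence term is exactly independent of $C$. This gives a generalization bound that is unaffected by collinearity (Proposition 3).
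- For noise of rank $r$, inserting Gaussian noise of variance $\sigma^2$ reduces the error to $O(r\alpha\lambda_{\max}(H)N\log N)$ in every dimension, where $N\approx\log(\operatorname{tr}C/\sigma^2)$. The order is sharp for skewed rank-one noise (Proposition 4).

**Related work.** Wang *et al.* (2026) obtained an $O(\sqrt\alpha\log(1/\alpha))$ Wasserstein bound for the rescaled limiting distribution. Seo (2026) and Zhang and Xie (2026) reached the optimal rate $\sqrt\alpha$. These works allow nonlinear drifts and Markovian noise, which we do not. They concern the rate in $\alpha$ for a fixed problem, in the Euclidean metric. We determine the joint dependence on $\alpha$ and the Hessian, in affine-invariant distances that see the thin directions.

Rates in the entropic central limit theorem under a Poincaré inequality are due to Artstein *et al.* (2004) and Johnson and Barron (2004). Bubeck and Ganguly (2018) treated multidimensional projections. Our Lemma 3 sharpens their dependence on the projection. It combines the Fisher information method of these papers with the Stein kernels of Courtade *et al.* (2019) and Fathi (2021).

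For rank-one noise, the identity in Lemma 1 is familiar in system identification (Ninness *et al.*, 1999). The frequency splitting in Lemma 2 is the method of Rumin (2011) for Lieb–Thirring inequalities. The rational function used for Proposition 4 comes from the theory of low-rank Lyapunov equations (Penzl, 2000; Beckermann and Townsend, 2017).

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for matrix norms, and $s_j(\cdot)$ for singular values. For a sequence $f$, put $\widetilde f(\omega)=\sum_t f(t)e^{\mathrm i\omega t}$. Norms of $\widetilde f$ refer to the measure $d\omega/2\pi$ on $[-\pi,\pi]$. A random vector $X$ is *isotropic* if it is centered with identity covariance. In that case $D(X)$ is its KL-divergence from $N(0,I)$.

**$\mathcal U$-SGD with i.i.d. noise.** We use the model in Section 4 of Chen *et al.* (2025). For a training set $\mathcal S$ of size $n$ with minimizer $\theta^*_{\mathcal S}\in\mathbb R^p$,
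$$\theta_{t+1}=\theta_t-\alpha\big(H(\theta_t-\theta^*_{\mathcal S})-u_t\big),\qquad u_t=B\boldsymbol\xi_t .$$
Here $B\in\mathbb R^{p\times r}$, the vectors $\boldsymbol\xi_t\in\mathbb R^r$ are i.i.d. and isotropic, and $C=BB^\top$. The symmetric matrix $H$ has eigenvalues $h_1\ge\dots\ge h_p>0$. Set
$$A=I-\alpha H,\qquad \varepsilon_i=\alpha h_i,\qquad \lambda_i=1-\varepsilon_i,\qquad \Sigma=\alpha^2\sum_{t\ge0}A^tCA^t .$$

**Assumption 1.** We have $0<\alpha\le1/h_1$ and $\Sigma\succ0$.

For $r=1$, the second condition says that the $h_i$ are distinct and that $B$ is orthogonal to no eigenvector of $H$.

Let $P$ be the limiting distribution and let $\hat P=N(\theta^*_{\mathcal S},\Sigma)$. After centering and whitening, $P$ becomes the law of
$$X=\sum_{t\ge0}W_t\boldsymbol\xi_t,\qquad W_t=\alpha\Sigma^{-1/2}A^tB,\qquad \sum_tW_tW_t^\top=I. \tag{1}$$
Thus $D_{\rm KL}(P\|\hat P)=D(X)$. We denote by $\mathcal W(P,\hat P)$ the Wasserstein-2 distance between $X$ and $N(0,I)$. The inequality of Talagrand (1996) gives
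$$\mathcal W(P,\hat P)^2\le2D_{\rm KL}(P\|\hat P). \tag{2}$$

Our upper bounds on the KL-divergence use the following condition.

**Assumption 2.** The coordinates of $\boldsymbol\xi_t$ are independent copies of a variable $\xi$ with $D(\xi)<\infty$. For some $C_P<\infty$, we have $\operatorname{Var}\phi(\xi)\le C_P\,\mathbb E\phi'(\xi)^2$ for all locally Lipschitz $\phi$.

Every log-concave $\xi$ qualifies, and the Poincaré inequality implies that all moments are finite. Put $\nu=1$ if $\mathbb E\xi^3\ne0$, and $\nu=2$ otherwise. Call $\xi$ *generic* if its cumulant of order $\nu+2$ is nonzero. Standardized exponential ($\nu=1$) and uniform ($\nu=2$) variables are generic.

The positive constants $K,c$ depend only on the law of $\xi$, as do those implicit in $\asymp$. The constants $K_0,c_0$ are absolute. All may change from line to line.

**Definition 1.** With $\tau=\alpha\operatorname{tr}H$ and $\bar\tau=\min\{1,\tau\}$, let
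$$\mathcal E_1=\sum_{i=1}^p\varepsilon_i\log\frac{e\bar\tau}{\varepsilon_i},\qquad \mathcal E_2=\tau\bar\tau .$$

If $\tau\le1$, then $\mathcal E_1=\tau(1+\operatorname{Ent}H)$ and $\mathcal E_2=\tau^2$. Here $\operatorname{Ent}H\le\log p$ is the Shannon entropy of the weights $h_i/\operatorname{tr}H$.

## 3. Gaussian approximation and generalization bound

The upper bounds are obtained in two steps. All proofs are in Section 5.

1. We bound the weights $W_t$ independently of $B$ (Lemmas 1 and 2).
2. We convert this into a bound on the KL-divergence (Lemma 3).

### 3.1. Upper bounds for every noise covariance

The starting point is that the total power of the weights at each frequency does not depend on $B$.

**Lemma 1.** *Under Assumption 1, for all $\omega$ and $t$,*
$$\|\widetilde W(\omega)\|_F^2=\sum_{i=1}^p\frac{1-\lambda_i^2}{|1-\lambda_ie^{\mathrm i\omega}|^2},\qquad \|W_t\|_{\rm op}^2\le\min\{1,2\tau\}. \tag{3}$$

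By an uncertainty principle, this limits how much the weights can concentrate in time.

**Lemma 2.** *Under Assumption 1,*
$$\sum_{t,j}s_j(W_t)^4\le8\mathcal E_1,\qquad \sum_{t,j}s_j(W_t)^6\le30\mathcal E_2 .$$

**Lemma 3.** *Let $\xi$ be as in Assumption 2, and let $(w_k)$ be a countable family in $\mathbb R^p$ with $\sum_kw_kw_k^\top=I$. Let the variables $\xi_k$ be independent, distributed as $\xi$ for $k$ in a set $\mathcal N$, and standard Gaussian otherwise. Then*
$$D\Big(\sum_kw_k\xi_k\Big)\le K\sum_{k\in\mathcal N}|w_k|^{2\nu+2}.$$

**Proposition 1.** (Gaussian approximation) *Under Assumption 1, the following hold for every $B$.*

*(i) Under Assumption 2, $D_{\rm KL}(P\|\hat P)\le K\mathcal E_\nu$.*

*(ii) If $\boldsymbol\xi_t$ is log-concave, with possibly dependent coordinates, then $\mathcal W(P,\hat P)^2\le8\mathcal E_1$.*

*(iii) If $\mathbb E(y^\top\boldsymbol\xi_t)^4\le\Gamma|y|^4$ for all $y$, then $|P(E)-\hat P(E)|\le165\,p^{3/4}(\Gamma r\mathcal E_1)^{1/2}$ for every convex Borel set $E$.*

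Part (iii) covers discrete noise, and we do not claim that it is sharp. Parts (i) and (ii) are sharp, as we show next.

### 3.2. Lower bounds for collinear noise

**Proposition 2.** (Rank-one noise is extremal) *Suppose that Assumption 1 holds with $r=1$, and that $\xi$ is generic with $\mathbb E\xi^6<\infty$. Then*
$$\mathcal W(P,\hat P)^2\ge c\,\mathcal E_\nu .$$
*If Assumption 2 also holds, then*
$$D_{\rm KL}(P\|\hat P)\asymp\mathcal W(P,\hat P)^2\asymp\mathcal E_\nu . \tag{4}$$

In particular, if $H$ has distinct eigenvalues, the supremum of $\mathcal W(P,\hat P)^2$ over all log-concave noise laws lies between $c_0\mathcal E_1$ and $8\mathcal E_1$.

**Example 1.** (*The price of collinearity*) Let $H$ be diagonal with distinct entries, let $\tau\le1$, and let $\xi$ be generic and satisfy Assumption 2. For $B=I$, the coordinates are independent, and (4) in dimension one gives $D_{\rm KL}(P\|\hat P)\asymp\sum_i\varepsilon_i^\nu$. The choice $B=(1,\dots,1)^\top$ leaves the law of each coordinate unchanged. By (4), it multiplies the divergence by a factor of order
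$$1+\operatorname{Ent}H\quad(\nu=1),\qquad \frac{(\operatorname{tr}H)^2}{\operatorname{tr}H^2}\quad(\nu=2).$$

**Remark 1.** (*Comparison with existing work*) Take $r=1$, $h_i\in[1,2]$ and $\tau\le1$. The eigenvalues of $\Sigma$ decay geometrically (Penzl, 2000), so a bound proportional to $\operatorname{tr}\Sigma^{-1}$ is exponential in $p$. The bound of Bubeck and Ganguly (2018) contains the term $p\max_t|W_t|^2$, which has order $\alpha p^2$. By (4), the true order is $\alpha p\log(ep)$ for exponential noise and $\alpha^2p^2$ for uniform noise.

### 3.3. Generalization bound

For a loss with values in $[0,1]$, let $L(P)$ and $L_{\mathcal S}(P)$ be the population and empirical risks averaged over $P$. The sample $\mathcal S$ is i.i.d.

**Assumption 3.** The Hessian and the noise law do not depend on $\mathcal S$. For some fixed $\theta^*$ and $b>0$,
$$\mathbb E_{\mathcal S}(\theta^*_{\mathcal S}-\theta^*)(\theta^*_{\mathcal S}-\theta^*)^\top=\frac bn\,H^{-1}CH^{-1}.$$

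This is the usual idealization of training with batch size $b$. Per-example gradients have covariance $bC$, and $\theta^*_{\mathcal S}-\theta^*$ is $-H^{-1}$ times their sample mean at $\theta^*$.

**Proposition 3.** (Generalization error bound) *Under Assumptions 1–3, the prior $Q=N(\theta^*,\Sigma)$ satisfies*
$$\mathbb E_{\mathcal S}D_{\rm KL}(\hat P\|Q)=\frac bn\Big(\frac{\operatorname{tr}H^{-1}}{\alpha}-\frac p2\Big). \tag{5}$$
*For $n\ge8$ and $0<\delta<1/2$, with probability at least $1-2\delta$,*
$$|L(P)-L_{\mathcal S}(P)|\le\frac1{\sqrt{2n}}\Big(K\mathcal E_\nu+\frac{b\operatorname{tr}H^{-1}}{\alpha n\delta}+\log\frac{2\sqrt n}\delta\Big)^{1/2}. \tag{6}$$

**Remark 2.** The factor $\lambda_{\min}(C)^{-1}$ of Chen *et al.* (2025) comes from the worst direction of $\theta^*_{\mathcal S}-\theta^*$. Identity (5) shows that it disappears on average under Assumption 3. Their analysis also lets $\Sigma$ vary with $\mathcal S$, which ours does not.

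## 4. $\mathcal U$-SGD with additive noise insertion

In this model, the cost of collinearity lies in the Gaussian approximation. We now measure how well additive noise insertion repairs it.

**Definition 2.** Let $P'$ be the limiting distribution when $u_t$ is replaced by $u_t+\eta_t$, where the $\eta_t\sim N(0,\sigma^2I)$ are i.i.d. and independent of $(u_t)$. Let $\hat P'$ be the Gaussian with the same mean and the same covariance $\Sigma'$. Put
$$N=\Big\lceil\log\Big(e+\frac{\operatorname{tr}C}{\sigma^2}\Big)\Big\rceil,\qquad \mathcal F_1=\varepsilon_1N\log(eN),\qquad \mathcal F_2=(\varepsilon_1N)^2 .$$

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold.*

*(i) For all $p$, $H$, $B$ and $\sigma>0$, we have $D_{\rm KL}(P'\|\hat P')\le Kr\mathcal F_\nu$.*

*(ii) Let $\xi$ be generic. Prescribe $\varepsilon_1$ and the ratio $\operatorname{tr}C/\sigma^2\ge e^8$, with $\varepsilon_1N\le1$. Some system with $r=1$ and these values satisfies $D_{\rm KL}(P'\|\hat P')\ge c\mathcal F_\nu$.*

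**Remark 3.** Part (i) involves neither the dimension nor the condition number of $H$. In the setting of Remark 1, take $\sigma^2=\operatorname{tr}C/p^2$, which increases the total noise power by only a fraction $1/p$. For exponential noise, the divergence falls from order $\alpha p\log p$ to $O(\alpha\log p\log\log p)$. Since $\Sigma'\succeq\Sigma$, the bound (6) also holds for $P'$, with $r\mathcal F_\nu$ in place of $\mathcal E_\nu$.

## 5. Proof of propositions

### 5.1. Proof of Lemma 1

Let $R=(I-e^{\mathrm i\omega}A)^{-1}$, so that $\widetilde W=\alpha\Sigma^{-1/2}RB$. The definition of $\Sigma$ gives
$$\alpha^2C=\Sigma-A\Sigma A=R^{-1}\Sigma+\Sigma(R^*)^{-1}-R^{-1}\Sigma(R^*)^{-1}.$$
Hence $\alpha^2RCR^*=\Sigma R^*+R\Sigma-\Sigma$. Multiplying by $\Sigma^{-1}$ and taking traces gives $\|\widetilde W\|_F^2=\operatorname{tr}(R+R^*-I)$, which is the identity in (3).

Next put $F=\Sigma^{-1/2}A\Sigma^{1/2}$. Then $FF^\top=I-W_0W_0^\top$ and $W_t=F^tW_0$. All singular values of $F$ are at most one, so
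$$\|W_t\|_{\rm op}^2\le\|W_0\|_{\rm op}^2=1-s_{\min}(F)^2\le1-(\det F)^2=1-\prod_i\lambda_i^2\le\min\{1,2\tau\}.\qquad\square$$

### 5.2. Proof of Lemma 2

Fix $0<x\le1$. Split $W_t=W_t^{\rm lo}+W_t^{\rm hi}$ by restricting the Fourier inversion integral to $|\omega|\le\pi x$ and to its complement. For a unit vector $y$, (1) and Parseval's identity give $\|y^\top\widetilde W\|_2=1$. By Cauchy–Schwarz, $\|W_t^{\rm lo}\|_{\rm op}\le\sqrt x$. Weyl's inequality then gives $s_j(W_t^{\rm hi})\ge s_j(W_t)-\sqrt x$.

Using Parseval's identity and integrating the Poisson kernels in (3), we get
$$\begin{aligned}\sum_{t,j}\big(s_j(W_t)-\sqrt x\big)_+^2&\le\int_{\pi x<|\omega|\le\pi}\|\widetilde W\|_F^2\,\frac{d\omega}{2\pi}\\&=\sum_i\frac2\pi\arctan\Big(\frac{1-\lambda_i}{1+\lambda_i}\cot\frac{\pi x}2\Big)\le\sum_i\min\Big\{1,\frac{\varepsilon_i}{2x}\Big\}.\end{aligned} \tag{7}$$
By (3), the left side vanishes for $x\ge\min\{1,2\tau\}$. So the final bound holds for all $x>0$, and it suffices to integrate it over $(0,2\bar\tau)$. We have
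$$\int_0^\infty(s-\sqrt x)_+^2\,dx=\frac{s^4}6,\qquad \int_0^\infty(s-\sqrt x)_+^2\,x\,dx=\frac{s^6}{30}.$$
Integrating (7) against $dx$ and against $x\,dx$ therefore yields
$$\sum_{t,j}s_j(W_t)^4\le3\sum_i\varepsilon_i\log\frac{4e\bar\tau}{\varepsilon_i},\qquad \sum_{t,j}s_j(W_t)^6\le30\,\tau\bar\tau .$$
Finally, use $\varepsilon_i\le\bar\tau$ and $3(1+\log4)<8$. $\square$

### 5.3. Proof of Lemma 3

*Reductions.* By lower semicontinuity of $D$, we may replace all but finitely many $\xi_k$ by Gaussians. The Gaussian part can then be written with $p$ variables, so we may assume that the family is finite.

Put $\ell_k=|w_k|^2\le1$ and $\pi_{jk}=w_j^\top w_k$, so that $\sum_j\pi_{jk}^2=\ell_k$. Call $k$ *heavy* if $\ell_k>1/4$, and *light* otherwise. Splitting each Gaussian summand into four i.i.d. parts makes all Gaussian indices light. With $\Lambda=\sum_{k\in\mathcal N}\ell_k^{\nu+1}$, we then have
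$$\sum_{k\text{ heavy}}\ell_k\le16\Lambda. \tag{8}$$

*Stein identities.* Let $a$ be a centered square-integrable function of $\xi$. By the Poincaré inequality and the Riesz representation theorem, there is a function $a^\sharp$ of $\xi$ such that
$$\mathbb E[a\phi(\xi)]=\mathbb E[a^\sharp\phi'(\xi)],\qquad \mathbb E(a^\sharp)^2\le C_P\,\mathbb Ea^2,$$
for all $C^1$ functions $\phi$ with polynomially bounded derivative. Write $\xi^\sharp=1+\kappa$. Testing with $\phi(x)=x$ gives $\mathbb E\kappa=0$, so $q=\kappa^\sharp$ is defined. Testing with $x$ and $x^2/2$ gives $\mathbb Eq=\mathbb E[\kappa\xi]=\mathbb E\xi^3/2$.

Fix $t>0$. With independent standard Gaussians $G_k$, set
$$x_k=e^{-t}\xi_k+\sqrt{1-e^{-2t}}\,G_k,\qquad Y_t=\sum_kw_kx_k .$$
Call $(\xi_k,G_k)$ the $k$th *block*. Let $f_k$ be the density of $x_k$, and define
$$\rho_k=-(\log f_k)'(x_k),\quad \zeta_k=x_k-\rho_k,\quad \kappa_k=e^{-2t}\kappa(\xi_k),\quad q_k=e^{-3t}q(\xi_k).$$
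For Gaussian indices, $\zeta_k=0$, and we instead set $\kappa_k=q_k=0$. For $k\in\mathcal N$, put $J_t=\mathbb E\rho_k^2\in[1,\infty)$, so that $\mathbb E\zeta_k^2=J_t-1$.

For variables of block $k$, write $a\to a'$ if $\mathbb E[a\phi(x_k)]=\mathbb E[a'\phi'(x_k)]$ for all smooth bounded $\phi$ with bounded derivative. The identities above and ordinary integration by parts give
$$\rho_k\to1,\qquad x_k\to1+\kappa_k,\qquad \zeta_k\to\kappa_k,\qquad \kappa_k\to q_k .$$

Write $U\sim U'$ if $\mathbb E[U\mid Y_t]=\mathbb E[U'\mid Y_t]$. Since $\rho_k\to1$ and $\sum_kw_kw_k^\top=I$, the score of $Y_t$ relative to $N(0,I)$ is $\mathbb E[\sum_kw_k\zeta_k\mid Y_t]$. Its relative Fisher information $I_t$ therefore satisfies
$$I_t\le\mathbb E|U|^2\quad\text{whenever}\quad U\sim\sum_kw_k\zeta_k. \tag{9}$$

*A replacement rule.* Let $k\in\mathcal J$, where $\mathcal J$ consists of one or two light indices. Let $a\to a'$ in block $k$, and let $Z$ be a square-integrable function of the blocks in $\mathcal J\setminus\{k\}$. We claim that
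$$Za\sim Za'\sum_{i\notin\mathcal J}d_i\rho_i\quad\text{for constants with}\quad\sum_id_i^2\le2\ell_k. \tag{10}$$
Indeed, $M=\sum_{i\notin\mathcal J}w_iw_i^\top\succeq I/2$. Take $d_i=w_i^\top M^{-1}w_k$. Then $\sum_id_iw_i=w_k$ and $\sum_id_i^2=w_k^\top M^{-1}w_k\le2\ell_k$. When multiplied by a test function $\Phi(Y_t)$, both sides of (10) have expectation $\mathbb E[Za'\,w_k^\top\nabla\Phi(Y_t)]$. This proves the claim.

For $\mathcal J=\{k\}$, the coefficients are $c_{jk}=\pi_{jk}/(1-\ell_k)$, and $c_{jk}^2\le2\pi_{jk}^2$. Hence
$$\sum_kw_k\zeta_k\sim\sum_{k\text{ heavy}}w_k\zeta_k+\sum_{k\in\mathcal N\text{ light}}\ \sum_{j\ne k}c_{jk}w_k\kappa_k\rho_j. \tag{11}$$

Each term here and below is a fixed vector times a product of centered variables from distinct blocks. Terms that use different sets of blocks are orthogonal, and at most twelve terms use the same set. The second moment of each sum is thus at most twelve times the sum of the second moments of its terms.

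*The case $\nu=1$.* The second moments in (11) sum to at most $16\Lambda(J_t-1)+2\Lambda J_te^{-4t}\mathbb E\kappa^2$.

*The case $\nu=2$.* Now $q_k$ is centered. For light $j$ in (11), write $\rho_j=x_j-\zeta_j$. Apply (10) with $\mathcal J=\{j,k\}$, once to $\kappa_k\to q_k$ and once to $\zeta_j\to\kappa_j$. This gives
$$\kappa_k\rho_j\sim\sum_{i\ne j,k}\big(d_i\,q_kx_j-d_i'\,\kappa_k\kappa_j\big)\rho_i,\qquad \sum_id_i^2\le2\ell_k,\quad\sum_id_i'^2\le2\ell_j .$$
After this substitution, the second moments sum to at most
$$(J_t-1)\sum_{k\text{ heavy}}\ell_k+Ke^{-4t}J_t\Big(\sum_{j\text{ heavy}}\sum_k\pi_{jk}^2+\sum_{k\in\mathcal N}\sum_j\ell_k^2\pi_{jk}^2+\sum_{j,k\in\mathcal N}\ell_j\ell_k\pi_{jk}^2\Big).$$
The three sums in parentheses are at most $16\Lambda$, $\Lambda$ and $\Lambda$, by (8) and $2\ell_j\ell_k\le\ell_j^2+\ell_k^2$.

In both cases, (9) gives $I_t\le K\Lambda\,(J_t-1+e^{-4t})$. The integrated de Bruijn identity (see Ledoux *et al.*, 2015) states that
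$$D\Big(\sum_kw_k\xi_k\Big)=\int_0^\infty I_t\,dt,\qquad D(\xi)=\int_0^\infty(J_t-1)\,dt.$$
Integrating the bound on $I_t$ proves the lemma. $\square$

### 5.4. Proof of Proposition 1

(i) Apply Lemma 3 to the columns of all the $W_t$. The squared column norms of $W_t$ are the diagonal entries of $W_t^\top W_t$. By convexity, the sum of their $(\nu+1)$th powers is at most $\sum_js_j(W_t)^{2\nu+2}$. Now use Lemma 2.

(ii) A Stein kernel of an isotropic vector $Y$ is a matrix function $\mathsf T$ such that $\mathbb E[Y\phi(Y)]=\mathbb E[\mathsf T(Y)\nabla\phi(Y)]$ for all test functions $\phi$. We use two known results.

- The squared Wasserstein-2 distance from $Y$ to $N(0,I)$ is at most $\mathbb E\|\mathsf T-I\|_F^2$ (Ledoux *et al.*, 2015).
- Every isotropic log-concave law is a weak limit of such laws that have a symmetric Stein kernel with $\mathbb E\mathsf T=I$ and $\mathbb E\operatorname{tr}(M\mathsf TM\mathsf T)\le2\operatorname{tr}M^2$ for every symmetric $M$. The kernel is due to Fathi (2019). The estimate and the approximation are Theorem 2.5 and Lemma A.1 of the preprint of Letwin (2026), which we use only here.

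Suppose first that $\boldsymbol\xi_t$ has such a kernel. Then $\mathbb E[\sum_tW_t\mathsf T(\boldsymbol\xi_t)W_t^\top\mid X]$ is a Stein kernel of $X$. With $M_t=W_t^\top W_t$, independence and Lemma 2 give
$$\mathcal W(P,\hat P)^2\le\sum_t\big(\mathbb E\operatorname{tr}(M_t\mathsf TM_t\mathsf T)-\operatorname{tr}M_t^2\big)\le\sum_t\operatorname{tr}M_t^2\le8\mathcal E_1 .$$
Weak convergence of isotropic laws to an isotropic law implies Wasserstein-2 convergence. This passes to $X$ because $\sum_t\|W_t\|_F^2=p$, and the general case follows.

(iii) Raič (2019) showed that if a sum of independent centered vectors $X_t$ is isotropic, its distance from $N(0,I)$ over convex sets is at most $(42p^{1/4}+16)\sum_t\mathbb E|X_t|^3$. For $X_t=W_t\boldsymbol\xi_t$, we have $\sum_t\mathbb E|X_t|^2=p$ and
$$\mathbb E|X_t|^4\le\Gamma\|W_t\|_F^4\le\Gamma r\sum_js_j(W_t)^4.$$
Cauchy–Schwarz and Lemma 2 give $\sum_t\mathbb E|X_t|^3\le(8p\Gamma r\mathcal E_1)^{1/2}$. $\square$

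### 5.5. Proof of Proposition 2

For $|w|<1$, let $g_w=(w^t)_{t\ge0}$. Given distinct $\lambda_1,\dots,\lambda_p\in[0,1)$, let $V\subset\ell^2$ be the span of the $g_{\lambda_i}$, and let $\Pi$ be the orthogonal projection onto $V$. Let $\mathcal M$ be the operator that multiplies generating functions by the Blaschke product
$$\beta(z)=\prod_i\frac{z-\lambda_i}{1-\lambda_iz}.$$
Since $|\beta|=1$ on the unit circle, $\mathcal M$ is an isometry. Its range consists of the sequences whose generating functions vanish at every $\lambda_i$, and so equals $V^\perp$. As $\beta$ has real coefficients,
$$I-\Pi=\mathcal M\mathcal M^*,\qquad \mathcal M^*g_w=\beta(w)g_w. \tag{12}$$

Call a finite family $(v_k)$ of real sequences a *Bessel family* if $\sum_k\langle v_k,f\rangle^2\le\|f\|_2^2$ for all real $f$. Its members have norm at most one. We need such a family in $V$ with large higher moments.

**Lemma 4.** *For $\nu\in\{1,2\}$, let $S_\nu$ be the supremum of $\sum_k\big(\sum_tv_k(t)^{\nu+2}\big)^2$ over Bessel families in $V$. Then $S_\nu\ge c_0\mathcal E_\nu$.*

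*Proof.* **Step 1: an orthonormal system.** Let $m$ range over $1,3,9,\dots$. For $k\ge0$, define
$$\psi_{m,k}=(6m)^{-1/2}\big(2\cdot\mathbf 1_{[3km,\,3km+m)}-\mathbf 1_{[3km+m,\,3km+3m)}\big).$$
Each sequence has norm one and sum zero. If two distinct ones overlap, the longer is constant on the support of the shorter. They are therefore orthonormal. Also,
$$\sum_t\psi_{m,k}(t)^3=(6m)^{-1/2},\qquad\|\psi_{m,k}\|_3\le m^{-1/6}. \tag{13}$$

For an absolute constant $\delta\in(0,1]$ chosen below, put
$$\tau_m=\sum_{i:\ \varepsilon_i\le1/m}\varepsilon_i,\qquad k_m=\lfloor\delta m\tau_m\rfloor .$$
The projections $\Pi\psi_{m,k}$ with $0\le k<k_m$ form a finite Bessel family in $V$.

**Step 2: these sequences nearly lie in $V$.** Fix $\psi=\psi_{m,k}$ with $k<k_m$, and let $\psi^\perp=(I-\Pi)\psi$. The support of $\psi$ lies in $[0,T)$, where $T=3mk_m$. Put $\gamma=e^{-1/T}$ and $f(t)=\gamma^{-t}\psi(t)$.

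We have $\|f\|_2\le e$, and the total variation of $f$ on $\mathbb Z$ is at most $e\sqrt{6/m}$. Summation by parts gives $|\widetilde f(\omega)|\le11/(\sqrt m\,|\omega|)$.

By Fourier inversion, $\psi=\int\widetilde f(\omega)\,g_{\gamma e^{-\mathrm i\omega}}\,d\omega/2\pi$. By (12), $(\mathcal M^*\psi)(t)$ equals $\gamma^t$ times the $t$th Fourier coefficient of $\beta(\gamma e^{-\mathrm i\omega})\widetilde f(\omega)$. Hence
$$\|\psi^\perp\|_2^2=\|\mathcal M^*\psi\|_2^2\le\int|\beta(\gamma e^{-\mathrm i\omega})|^2\,|\widetilde f(\omega)|^2\,\frac{d\omega}{2\pi}.$$

Let $a\ge1$. If $|\omega|\le a/m$ and $\varepsilon_i\le1/m$, then
$$|1-\lambda_i\gamma e^{-\mathrm i\omega}|\le\varepsilon_i+1/T+|\omega|\le(a+2)/m.$$
Moreover, $1-\gamma^2\ge1/T$ and $1-\lambda_i^2\ge\varepsilon_i$. For such $\omega$ it follows that
$$|\beta(\gamma e^{-\mathrm i\omega})|^2=\prod_i\Big(1-\frac{(1-\gamma^2)(1-\lambda_i^2)}{|1-\lambda_i\gamma e^{-\mathrm i\omega}|^2}\Big)\le\exp\Big(-\frac{m^2\tau_m}{T(a+2)^2}\Big).$$
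Using $T\le3\delta m^2\tau_m$, and $|\beta|\le1$ at the remaining frequencies, we obtain
$$\|\psi^\perp\|_2^2\le e^2\exp\Big(-\frac1{3\delta(a+2)^2}\Big)+\frac{40}a. \tag{14}$$
The right side can be made arbitrarily small by choosing first $a$ and then $\delta$.

**Step 3: projection preserves the third moment.** We have
$$|\widetilde\psi(\omega)|\le4\min\Big\{\sqrt m,\ \frac1{\sqrt m\,|\omega|}\Big\},$$
so $\|\widetilde\psi\|_{6/5}\le K_0m^{-1/3}$. By (12), $\widetilde{\psi^\perp}=\beta\,\mathsf P_+(\bar\beta\widetilde\psi)$ on the unit circle, where $\mathsf P_+$ keeps the Fourier coefficients of nonnegative index. By M. Riesz's theorem, $\mathsf P_+$ is bounded on $L^{6/5}$. The Hausdorff–Young and Hölder inequalities now give
$$\|\psi^\perp\|_3\le\|\widetilde{\psi^\perp}\|_{3/2}\le\|\widetilde{\psi^\perp}\|_2^{1/2}\,\|\widetilde{\psi^\perp}\|_{6/5}^{1/2}\le K_0\|\psi^\perp\|_2^{1/2}\,m^{-1/6}.$$

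The sums of cubes of $\psi$ and $\Pi\psi$ differ by at most $(\|\psi\|_3+\|\psi^\perp\|_3)^3-\|\psi\|_3^3$. By (13) and (14), we can therefore fix an absolute $\delta$ such that
$$\sum_t(\Pi\psi)(t)^3\ge\tfrac13m^{-1/2}.$$

For $\|v\|_2\le1$, Cauchy–Schwarz gives $\sum v^4\ge(\sum v^3)^2$. Also, the single unit vector $v=(1-\lambda_1^2)^{1/2}g_{\lambda_1}$ satisfies $\sum v^3\ge\sqrt{\varepsilon_1}/3$. Consequently,
$$81S_\nu\ge\max\Big\{\sum_m\frac{k_m}{m^\nu},\ \varepsilon_1^\nu\Big\}. \tag{15}$$

**Step 4: counting.** Let $m$ be the smallest scale with $\delta m\tau\ge1$. Either $m=1$ or $m<3/(\delta\tau)$.

- If $\varepsilon_1\le1/m$, then $\tau_m=\tau$, and so $k_m/m^\nu\ge\delta\tau m^{1-\nu}/2$.
- Otherwise $m>1$, and so $\varepsilon_1>\delta\tau/3$.

In both cases, (15) gives $S_\nu\ge c_0\tau\bar\tau^{\nu-1}$. This proves the lemma for $\nu=2$.

For $\nu=1$, the interval $[1/\bar\tau,1/\varepsilon_i]$ contains at least $\log_3(\bar\tau/\varepsilon_i)-1$ scales. Thus
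$$81S_1\ge\sum_{m\ge1/\bar\tau}\Big(\delta\tau_m-\frac1m\Big)\ge\delta\sum_i\varepsilon_i\Big(\log_3\frac{\bar\tau}{\varepsilon_i}-1\Big)-\frac32\bar\tau\ge\frac\delta2\mathcal E_1-3\tau .$$
Together with $S_1\ge c_0\tau$, this proves the lemma. $\square$

We now prove Proposition 2 in a slightly stronger form, needed in Section 5.7. Add to $\theta\sim P$ an independent centered Gaussian with covariance at most $\Sigma$, possibly zero. Call the resulting law $P'$ and its covariance $\Sigma'\preceq2\Sigma$. Take a coupling $(\theta',\hat\theta')$ that is optimal for $\mathcal W(P',\hat P')$.

Since $r=1$, (1) shows that $y\mapsto(y^\top W_t)_{t\ge0}$ is an isometry from $\mathbb R^p$ onto $V$. The preimages $y_k$ of a Bessel family $(v_k)$ thus satisfy $\sum_ky_ky_k^\top\preceq I$. Set
$$Y_k=y_k^\top\Sigma^{-1/2}(\theta'-\theta^*_{\mathcal S}),\qquad Z_k=y_k^\top\Sigma^{-1/2}(\hat\theta'-\theta^*_{\mathcal S}).$$
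As $\Sigma^{-1}\preceq2\Sigma'^{-1}$, we have $\sum_k\mathbb E(Y_k-Z_k)^2\le2\mathcal W(P',\hat P')^2$.

The variable $Y_k$ is distributed as $\sum_tv_k(t)\xi_t$ plus an independent Gaussian. The variable $Z_k$ is Gaussian with the same variance, which is at most two. By Rosenthal's inequality, both have sixth moment at most $K$. Let $\chi\ne0$ be the cumulant of $\xi$ of order $\nu+2$. Additivity of cumulants and Cauchy–Schwarz give
$$\Big|\chi\sum_tv_k(t)^{\nu+2}\Big|=\big|\mathbb EY_k^{\nu+2}-\mathbb EZ_k^{\nu+2}\big|\le K\big(\mathbb E(Y_k-Z_k)^2\big)^{1/2}.$$
Squaring, summing over $k$ and applying Lemma 4 yields
$$\mathcal W(P',\hat P')^2\ge c\,\mathcal E_\nu\qquad\text{whenever }\Sigma'\preceq2\Sigma. \tag{16}$$
Taking $P'=P$ proves the lower bound. Then (4) follows from (2) and Proposition 1(i). $\square$

### 5.6. Proof of Proposition 3

Since $\widetilde W(0)=\Sigma^{-1/2}H^{-1}B$, Assumption 3 and Lemma 1 give
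$$\mathbb E_{\mathcal S}D_{\rm KL}(\hat P\|Q)=\frac b{2n}\|\widetilde W(0)\|_F^2=\frac b{2n}\sum_i\frac{2-\varepsilon_i}{\varepsilon_i},$$
which is (5). The function $\log(d\hat P/dQ)$ is affine, and $P$ and $\hat P$ have the same mean. Hence
$$D_{\rm KL}(P\|Q)=D_{\rm KL}(P\|\hat P)+D_{\rm KL}(\hat P\|Q).$$

By the PAC-Bayesian inequality of Maurer (2004) and Pinsker's inequality, for $n\ge8$ and with probability at least $1-\delta$,
$$2n\,|L(P)-L_{\mathcal S}(P)|^2\le D_{\rm KL}(P\|Q)+\log(2\sqrt n/\delta).$$
Bound $D_{\rm KL}(P\|\hat P)$ by Proposition 1(i), and bound $D_{\rm KL}(\hat P\|Q)$ by (5) and Markov's inequality. This gives (6). $\square$

### 5.7. Proof of Proposition 4

(i) Work in an eigenbasis of $H$, and put $W_t'=\alpha\Sigma'^{-1/2}A^tB$. Then
$$\sum_tW_t'W_t'^\top\preceq I,\qquad \alpha^2\Sigma'^{-1}\preceq\sigma^{-2}(I-A^2). \tag{17}$$
By Lemma 3, it suffices to bound the sum of $|w|^{2\nu+2}$ over the columns $w$ of all the $W'_t$.

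Cover the numbers $\varepsilon_i$ by finitely many intervals $(2^{-j-1}\varepsilon_1,2^{-j}\varepsilon_1]$, $j\ge0$. For each interval, choose $N$ distinct points $\mu$ with $1-\mu$ in it. Define $\beta$, $\mathcal M$ and $\Pi$ as in Section 5.5, using these points in place of the $\lambda_i$.

If $\varepsilon_i$ and $1-\mu$ lie in the same interval, then
$$\frac{|\lambda_i-\mu|}{1-\lambda_i\mu}\le\frac{|\varepsilon_i-(1-\mu)|}{\max\{\varepsilon_i,1-\mu\}}\le\frac12.$$
Thus $\beta(\lambda_i)^2\le4^{-N}\le\sigma^2/\operatorname{tr}C$ for every $i$. Split $W_t'=U_t+U_t^\perp$, where $U_t=\sum_s\Pi_{ts}W_s'$.

*The projected part.* By (17) and Cauchy–Schwarz, $\|U_t\|_{\rm op}^2\le\sum_s\Pi_{ts}^2=\Pi_{tt}$. The numbers $\Pi_{tt}$ are the squared norms of the weights (1) for the rank-one system with $A=\operatorname{diag}(\mu)$ and $B=(1,\dots,1)^\top$. That system has $\tau\le2N\varepsilon_1$. Lemma 2 therefore gives
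$$\sum_t\Pi_{tt}^2\le8\sum_{j\ge0}N2^{-j}\varepsilon_1\log(e\,2^{j+2}N)\le K_0\mathcal F_1,\qquad \sum_t\Pi_{tt}^3\le120\mathcal F_2 .$$
Each $U_t$ has $r$ columns, so these columns contribute at most $K_0r\mathcal F_\nu$.

*The remainder.* By (12), $(I-\Pi)g_{\lambda_i}=\beta(\lambda_i)\mathcal Mg_{\lambda_i}$. With (17), this gives
$$\|U_t^\perp\|_F^2\le\sum_i\frac{C_{ii}}{\operatorname{tr}C}\,2\varepsilon_i\,(\mathcal Mg_{\lambda_i})(t)^2 .$$
The Fourier transform of $\mathcal Mg_{\lambda_i}$ has modulus $|1-\lambda_ie^{\mathrm i\omega}|^{-1}\le K_0/(\varepsilon_i+|\omega|)$. By Hausdorff–Young, $\|\mathcal Mg_{\lambda_i}\|_{2\nu+2}^{2\nu+2}\le K_0/\varepsilon_i$. Jensen's inequality with weights $C_{ii}/\operatorname{tr}C$ now yields
$$\sum_t\|U_t^\perp\|_F^{2\nu+2}\le K_0\varepsilon_1^\nu\le K_0\mathcal F_\nu .$$
Combining the two parts proves (i).

(ii) Let $p=\lfloor\frac18\log(\operatorname{tr}C/\sigma^2)\rfloor$, so that $1\le p\le N\le18p$. Take $B=(1,\dots,1)^\top$, and take $H$ diagonal with
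$$\varepsilon_i=\varepsilon_1\Big(1-\frac{i-1}{2p}\Big).$$
Then $\tau\le1$ and $\mathcal E_\nu\ge c_0\mathcal F_\nu$. Also $\Sigma'=\Sigma+\sigma^2\operatorname{diag}\Sigma$, with $\sigma^2\le pe^{-8p}$.

The correlation matrix $G$ of $\Sigma$ is the Gram matrix of the normalized sequences $g_{\lambda_i}$. The distance of the $i$th of these from the span of the others is $(G^{-1})_{ii}^{-1/2}$. By (12), this distance equals
$$\prod_{j\ne i}\frac{|\lambda_i-\lambda_j|}{1-\lambda_i\lambda_j}\ge\frac{(i-1)!\,(p-i)!}{(4p)^{p-1}}\ge\frac{(p-1)!}{(8p)^{p-1}}\ge(8e)^{-p}.$$
Hence
$$\lambda_{\min}(G)\ge\frac1{\operatorname{tr}G^{-1}}\ge p^{-1}(8e)^{-2p}\ge pe^{-8p}\ge\sigma^2.$$
This means that $\Sigma'\preceq2\Sigma$. Now (16) and (2) prove (ii). $\square$

## 6. Worked examples

We evaluate (4) for the exponential and uniform noises used in the experiments of Chen *et al.* (2025). The values are derived from the propositions, and no simulations are involved. The Hessian is diagonal with distinct entries. "Independent" means $B=I$, and "collinear" means $B=(1,\dots,1)^\top$.

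Table 1. Order of $D_{\rm KL}(P\|\hat P)$ for $p\ge3$ and $\alpha\operatorname{tr}H\le1$.

| Spectrum | Exponential, independent | Exponential, collinear | Uniform, independent | Uniform, collinear |
|---|---|---|---|---|
| $h_i\in[1,2]$ | $\alpha p$ | $\alpha p\log p$ | $\alpha^2p$ | $\alpha^2p^2$ |
| $h_i=1/i$ | $\alpha\log p$ | $\alpha\log^2p$ | $\alpha^2$ | $\alpha^2\log^2p$ |
| $h_i=1/(i\log^2(i+1))$ | $\alpha$ | $\alpha\log\log p$ | $\alpha^2$ | $\alpha^2$ |

The last row shows that, for skewed noise, a bounded Hessian trace does not give a dimension-free approximation.

The results also show a limit of coordinate-wise normality tests. Take uniform noise, $h_i\in[1,2]$ and $\alpha=p^{-3/4}$. The independent and collinear systems have identical coordinate marginals, each at divergence of order $p^{-3/2}$ from a Gaussian. Their joint divergences have orders $p^{-1/2}$ and $p^{1/4}$, respectively.

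## 7. Conclusions

For quadratic objectives with i.i.d. additive noise, the spectrum of $\alpha H$ controls the Gaussian approximation error of SGD, however singular the noise covariance is. Rank-one noise is the worst case up to constants. For $\alpha\operatorname{tr}H\le1$, its cost relative to independent coordinates is a factor $1+\operatorname{Ent}H$ for skewed sources and $(\operatorname{tr}H)^2/\operatorname{tr}H^2$ for generic symmetric ones. For noise of fixed rank, a polynomially small insertion already reduces the dependence on the dimension to a polylogarithmic one.

The proofs do not cover state-dependent noise, including multiplicative insertion, or nonquadratic objectives. For log-concave noise with dependent coordinates, we obtained the sharp order only in the Wasserstein distance. We leave open whether the same order holds for the KL-divergence.
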